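\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=30mm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\EQ}{\mathbb{E}_{\mathbb{Q}}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dint}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}

\title{The Kesten--Goldie theorem for Markov chains in $\psi$-mixing random environments}
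\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider stationary causal Markov chains in random environments with a Lyapunov function $V$ which is multiplied at each step by a positive random factor, up to an additive error. For $\psi$-mixing environments, we prove that $x^{\kappa}\P(V(X_0)>x)$ converges, under a Cram\'er condition defining $\kappa$, moment conditions and non-arithmeticity. We compute the limit and characterize its positivity. The environment need not be Markovian, and no rate of mixing is required. When the first $\psi$-mixing coefficient is finite, the moment conditions are those of the classical theorem for independent coefficients. Otherwise, we assume uniform bounds on the conditional moments of the factor. The power law can fail in a geometrically $\phi$-mixing environment. The proof rests on a renewal theorem for exponentially weighted $\psi$-mixing sequences. We give applications to affine recursions, to autoregressive models with exogenous covariates, to the Cram\'er--Lundberg estimate and to a class of Langevin algorithms.
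\end{abstract}

\section{Introduction}

A time series with strictly exogenous covariates, a queue with dependent arrivals and a learning algorithm reading a data stream can all be written as
\begin{equation}\label{eq:rec}
X_n=f(X_{n-1},Y_{n-1},\eps_n),
\end{equation}
where the noise $(\eps_n)$ is i.i.d.\ and independent of the environment $(Y_n)$. Such a process is a Markov chain in a random environment (MCRE). Under drift and minorization conditions, stationary solutions were constructed in \cite{Truquet}, and Lovas and Truquet \cite{LT} proved that they inherit strong mixing from the environment. See \cite{LRT,Hafouta} for further quantitative results.

To deduce limit theorems from mixing, one also needs moments. This is delicate when the dynamics contracts only on average, because a stretch of expanding steps produces a very large value. For a $\psi$-mixing environment and a drift coefficient with mean less than one, the estimates of \cite{LT} give a moment of some small, unspecified order. They leave open which moments exist, what the tail of the stationary law is, and what happens to partial sums when the moments are lacking.

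For the recursion $X_n=A_nX_{n-1}+B_n$ with positive i.i.d.\ coefficients, the tail is given by the theorem of Kesten \cite{Kesten73} and Goldie \cite{Goldie}: under moment and non-arithmeticity conditions, $\P(X_0>x)\sim Cx^{-\kappa}$, where $\E[A_1^{\kappa}]=1$. This has been extended to coefficients driven by a finite Markov chain \cite{deSaporta}, by a chain satisfying Doeblin-type conditions \cite{MRZ,Roitershtein}, or by a Harris chain satisfying additional stability conditions \cite{Collamore}. A class of chains with complete connections is treated in \cite{Ghosh} through a Markov representation. For general dependent sequences, large deviation methods give logarithmic asymptotics \cite{GW,Nyrhinen}, which do not imply regular variation. To our knowledge, the exact asymptotics has not been obtained from a mixing condition without a Markov structure or a regularity assumption on the conditional probabilities.

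We prove that $\psi$-mixing, with no rate, can replace independence in the Kesten--Goldie theorem. Our result applies to causal stationary solutions of \eqref{eq:rec} when a Lyapunov function evolves linearly, with a positive scalar multiplier, up to an additive error. If $\psi(1)<\infty$, the moment conditions are exactly those of Goldie. If $\psi(1)=\infty$, we bound the moments of the multiplier uniformly in the state of the environment. The power law can fail if $\psi$-mixing is replaced by geometric $\phi$-mixing. We do not treat matrix multipliers, and the Markovian results above also cover some environments which are not $\psi$-mixing.

The usual proofs rely on regeneration, on Markov renewal theory \cite{Kesten74} or on transfer operators acting on regular functions \cite{Lalley}. Our assumptions provide none of these. We construct instead a stationary tilted law $\Q$, by an averaging similar to Bowen's construction of equilibrium states \cite{Bowen}. The main observation is that the original law can be recovered from $\Q$. If the tilt is removed on an interval and on two margins of length $g$, then the law on the interval is the original one up to a relative error $O(\psi(g))$, \emph{whatever the length of the interval}. This reduces the problem to a renewal theorem under $\Q$. Renewal theory for stationary weakly dependent increments was developed by Berbee \cite{Berbee}. We prove the version that we need by adapting Ornstein's criterion for mixing \cite{Ornstein}, and we show that non-arithmeticity passes from the original law to $\Q$. The last step is the telescoping argument of Goldie \cite{Goldie}.

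Section \ref{sec:main} contains the main results. Time series and queues are considered in Section \ref{sec:appl}, and the Langevin algorithm in Section \ref{sec:sgld}. The three theorems are proved in the appendices.

\bigskip
\noindent
{\bf Notations and conventions.} All state spaces are Polish. Empty sums equal $0$ and empty products equal $1$. The letters $c$ and $C$ denote positive finite constants which may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$. We write $\E[F;E]$ for $\E[F\ind_E]$, and $C_c(\R)$ for the continuous functions with compact support.

\section{Main results}\label{sec:main}

Let $Y=(Y_n)_{n\in\Z}$ be a stationary process with values in $\Y$, and let $(\eps_n)_{n\in\Z}$ be an i.i.d.\ sequence with values in $\mathcal E$, independent of $Y$. The noise is allowed to be constant. Recall from \cite{Bradley} that $Y$ is $\psi$-mixing when
\[
\psi(n):=\sup\left|\frac{\P(E\cap E')}{\P(E)\P(E')}-1\right|\longrightarrow 0,
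\]
where the supremum is over non-null events $E\in\sigma(Y_k:k\le0)$ and $E'\in\sigma(Y_k:k\ge n)$. Finitely many of these coefficients may be infinite.

Let $f:\X\times\Y\times\mathcal E\to\X$ be measurable. We assume throughout that there are measurable functions $V:\X\to[0,\infty)$ and $A,B:\Y\times\mathcal E\to[0,\infty)$ which satisfy the \emph{two-sided drift condition}
\begin{equation}\label{eq:drift}
\left|V(f(x,y,e))-A(y,e)V(x)\right|\le B(y,e),\qquad (x,y,e)\in\X\times\Y\times\mathcal E .
\end{equation}
Set $W_n=(Y_{n-1},\eps_n)$, $A_n=A(W_n)$ and $B_n=B(W_n)$. We suppose that $A_1>0$ a.s. For $i\le j$, let
\[
\Pi_{i,j}=A_{i+1}\cdots A_j,\qquad S_{i,j}=\log\Pi_{i,j},\qquad \F_{(i,j]}=\sigma(W_k:i<k\le j).
\]
We abbreviate $\Pi_n=\Pi_{0,n}$, $S_n=S_{0,n}$, $\F^-=\F_{(-\infty,0]}$ and $\F^+=\F_{(0,\infty)}$. Functions of $W$ are regarded as functions on its path space $\Omega$, on which $\theta$ is the shift. A function is \emph{local} if it depends on finitely many $W_k$. By conditioning on $Y$, one sees that
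\begin{equation}\label{eq:psi}
\left|\E[FG]-\E[F]\E[G]\right|\le\psi(g+1)\,\E[F]\E[G]
\end{equation}
for integrable $F,G\ge0$ which are measurable with respect to $\F^-$ and $\F_{(g,\infty)}$ respectively.

\begin{definition}
A stationary solution of \eqref{eq:rec} is a solution $(X_n)_{n\in\Z}$ such that $((X_n,W_n))_{n\in\Z}$ is stationary. It is causal if the conditional law of $X_0$ given $W$ is $\F^-$-measurable. We then write $V_n=V(X_n)$.
\end{definition}

\subsection{The tail of the stationary solution}

Set $Z_n(s)=\E[\Pi_n^s]$ and $\Lambda(s)=\lim_n n^{-1}\log Z_n(s)$. Lemma \ref{lem:gap} shows that this limit exists for $0\le s\le\kappa$ under A1 and either (a) or (b) below.

\begin{assumption}\label{as:main}
The following conditions hold.
\begin{itemize}
\item[\bf A1] The environment is $\psi$-mixing.
\item[\bf A2] We have $\E[\log A_1]\in[-\infty,0)$. There exists $\kappa>0$ such that $\Lambda(\kappa)=0$, $\E[B_1^{\kappa}]<\infty$, and one of the following holds:
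\begin{itemize}
\item[(a)] $\psi(1)<\infty$ and $\E[A_1^{\kappa}\log^+A_1]<\infty$;
\item[(b)] $\inf_y\E[A(y,\eps_1)^{\kappa}]>0$ and $\sup_y\E[A(y,\eps_1)^{\kappa'}]<\infty$ for some $\kappa'>\kappa$.
\end{itemize}
\item[\bf A3] There is no real $\nu\ne0$ for which the equation
\begin{equation}\label{eq:cob}
\chi\circ\theta=e^{\ii\nu S_1}\chi\quad\text{a.s.}
\end{equation}
has a measurable solution $\chi:\Omega\to\mathbb C$ with $|\chi|=1$.
\end{itemize}
\end{assumption}

Our first result is a renewal theorem. It also defines the quantities which appear in the tail constant.

\begin{theorem}\label{thm:renewal}
Under Assumption \ref{as:main}, the limit
\[
\mu=\lim_{n\to\infty}\frac{\E[\Pi_n^{\kappa}S_n]}{n\,\E[\Pi_n^{\kappa}]}
\]
exists in $(0,\infty)$. Moreover, there are an $\F^-$-measurable function $h_-$ and a probability $\P^*=h_+\cdot\P$ on $\F^+$, with $c\le h_\pm\le C$, for which the following holds. If $F\in L^1(\F^-)$, if $G$ is bounded, local and $\F^+$-measurable, and if $\rho\in C_c(\R)$, then
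\begin{align}
\lim_{n\to\infty}\E\left[F\,\Pi_n^{\kappa}\,G\circ\theta^n\right]&=\E[h_-F]\,\E^*[G],\label{eq:R1}\\
\lim_{t\to\infty}\sum_{n\ge0}\E\left[F\,\Pi_n^{\kappa}\,\rho(S_n-t)\,G\circ\theta^n\right]&=\frac1\mu\,\E[h_-F]\,\E^*[G]\int_{\R}\rho(v)\,\dint v .\label{eq:R2}
\end{align}
\end{theorem}

The next theorem is the main result of this paper.

\begin{theorem}\label{thm:main}
Let Assumption \ref{as:main} hold, and let $(X_n)$ be a causal stationary solution of \eqref{eq:rec}.
\begin{enumerate}
\item The variable $V_0^{\kappa}-(A_0V_{-1})^{\kappa}$ is integrable, and
\begin{equation}\label{eq:tail}
\lim_{x\to\infty}x^{\kappa}\,\P(V_0>x)=C_*:=\frac1{\kappa\mu}\,\E\left[h_-\left(V_0^{\kappa}-(A_0V_{-1})^{\kappa}\right)\right].
\end{equation}
More generally, $x^{\kappa}\E[G;V_0>x]\to C_*\E^*[G]$ for every bounded, local and $\F^+$-measurable $G$.
\item We have $C_*>0$ if and only if $\E[V_0^{\kappa}]=\infty$. This is the case if, with positive probability, the conditional law of $V_0$ given $Y$ has unbounded support. Under (a), it is the case if and only if $V_0$ is not essentially bounded.
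\end{enumerate}
\end{theorem}

Condition A3 is the usual non-arithmeticity condition for a stationary sequence. It only involves the original law, and it is easy to check.

\begin{lemma}\label{lem:A3}
Condition A3 holds in each of the following cases.
\begin{enumerate}
\item For all $y$ in a set of positive probability, $\log A(y,\eps_1)$ is not concentrated on a translate of a lattice.
\item $\psi(1)<\infty$ and the law of $A_1$ is not purely atomic.
\item $\psi(1)<1$ and $\log A_1$ is not concentrated on $d\Z$ for any $d>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\chi$ solve \eqref{eq:cob}. Put $\chi_k=\E[\chi\mid\F_{(-k,k]}]$ and
\begin{equation}\label{eq:chipm}
\chi_k^-=e^{\ii\nu S_{-k,0}}\,\chi_k\circ\theta^{-k},\qquad \chi_k^+=e^{-\ii\nu S_k}\,\chi_k\circ\theta^{k}.
\end{equation}
These functions are bounded by $1$ and measurable with respect to $\F_{(-2k,0]}$ and $\F_{(0,2k]}$. By \eqref{eq:cob} and stationarity, $\|\chi-\chi_k^{\pm}\|_1=\|\chi-\chi_k\|_1\to0$. Hence $\chi$ has an $\F^-$-measurable version and an $\F^+$-measurable version.

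It follows that $e^{\ii\nu S_1}=\bar\chi\cdot\chi\circ\theta$ a.s.\ equals a function which does not involve $\eps_1$. This is impossible in case 1. If $\psi(1)<\infty$, then \eqref{eq:psi} gives $\P(E)\le(1+\psi(1))\P(E)^2$ for all $E\in\sigma(\chi)$, so $\chi$ takes at most $1+\psi(1)$ values. Then $A_1$ takes countably many values, which is impossible in case 2. If $\psi(1)<1$, then $\chi$ is constant and $\nu S_1\in2\pi\Z$, which is impossible in case 3.
\end{proof}

Causal solutions are explicit for affine and queueing recursions. In general they are provided by the minorization condition of \cite{LT}: for each $R>0$ there are a measurable function $\eta_R>0$ and a probability kernel $\nu_R$ such that
\begin{equation}\label{eq:minor}
\P(f(x,y,\eps_1)\in\cdot\,)\ge\eta_R(y)\,\nu_R(y,\cdot\,)\qquad\text{whenever }V(x)\le R .
\end{equation}

\begin{lemma}\label{lem:exist}
Under A1, A2 and \eqref{eq:minor}, there is a causal stationary solution. The law of the stationary process $(X,Y)$ is unique, and this process is $\alpha$-mixing.
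\end{lemma}

\begin{proof}
Let $s=\min(1,\kappa/2)$, $\gamma(y)=\E[A(y,\eps_1)^s]$ and $K(y)=1+\E[B(y,\eps_1)^s]$. Then $\gamma(Y_0)$ and $K(Y_0)$ are integrable, $\E[V(f(x,y,\eps_1))^s]\le\gamma(y)V(x)^s+K(y)$, and Lemma \ref{lem:gap} gives
\[
\sum_{n\ge1}\E\left[K(Y_0)\gamma(Y_1)\cdots\gamma(Y_n)\right]=\sum_{n\ge1}\E\left[(1+B_0^s)\Pi_n^s\right]<\infty .
\]
For a stationary $\alpha$-mixing environment, these properties and \eqref{eq:minor} imply existence, uniqueness in law and $\alpha$-mixing, by \cite[Theorem 1]{Truquet} and \cite[Section 2.2]{LT}. The conditional law $\pi_n$ of $X_n$ given $Y$ constructed there depends only on $(Y_k)_{k<n}$. Given $Y$, realize the chain by \eqref{eq:rec}, with each $X_n$ of law $\pi_n$ and independent of $(\eps_k)_{k>n}$. The conditional law of $(X_0,(\eps_k)_{k\le0})$ given $Y$ and $(\eps_k)_{k>0}$ then depends only on $(Y_k)_{k<0}$. This implies causality.
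\end{proof}

\paragraph{Notes}
\begin{enumerate}
\item When $C_*>0$, we have $\E[V_0^s]<\infty$ exactly for $s<\kappa$. This determines the range of the moment conditions needed in limit theorems for mixing processes.
\item For an i.i.d.\ environment, $h_-=h_+=1$, $\Lambda(\kappa)=\log\E[A_1^{\kappa}]$ and $\mu=\E[A_1^{\kappa}\log A_1]$. Then (a), A3 and \eqref{eq:tail} reduce to the conditions and the formula of \cite{Goldie}.
\item Condition (b) allows $\psi(1)=\infty$. It applies, for example, to every stationary finitely dependent environment when $\log A$ is bounded. In both cases $B$ only needs an unconditional moment.
\end{enumerate}

\subsection{Maxima and partial sums}

Together with strong mixing, Theorem \ref{thm:main} yields limit theorems which require no further moments. For i.i.d.\ affine recursions, the first of them is due to \cite{dHRRV}.

\begin{theorem}\label{thm:ext}
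In the setting of Theorem \ref{thm:main}, suppose that $C_*>0$ and that $(V_n)$ is $\alpha$-mixing. Let $a_n=(C_*n)^{1/\kappa}$.
\begin{enumerate}
\item For every $x>0$,
\[
\P\Big(\max_{1\le k\le n}V_k\le a_nx\Big)\to\exp(-\vartheta x^{-\kappa}),\qquad\text{where }\ \vartheta=\E^*\Big[\big(1-\sup_{k\ge1}\Pi_k^{\kappa}\big)^+\Big]>0 .
\]
\item If $\kappa<1$, then $a_n^{-1}\sum_{k=1}^nV_k$ converges in law to the positive stable law with Laplace transform
\[
z\mapsto\exp\Big(-\Gamma(1-\kappa)\,\E^*\big[(1+\Sigma)^{\kappa}-\Sigma^{\kappa}\big]\,z^{\kappa}\Big),\qquad\text{where }\ \Sigma=\sum_{k\ge1}\Pi_k .
\]
\end{enumerate}
\end{theorem}

\subsection{A $\phi$-mixing environment without a power law}

For bounded drift coefficients, $\phi$-mixing and $\psi$-mixing give the same contractivity estimate in \cite{LT}. They behave differently with respect to the tail. The following example is in the spirit of the Doeblin chains used in \cite{BD}.

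\begin{proposition}\label{prop:phi}
There are a stationary $\{0,1\}$-valued environment with $\phi$-mixing coefficients $\phi(n)\le2^{-n}$ and a multiplier with values in $[1/4,3]$ such that the recursion $X_n=A_nX_{n-1}+1$ satisfies A2 and A3 with $\kappa=1$, while its stationary solution satisfies
\[
\E[X_0]<\infty\qquad\text{and}\qquad\E[X_0^s]=\infty\quad\text{for all }s>1 .
\]
In particular, there are no $C,s>0$ such that $\P(X_0>x)\sim Cx^{-s}$.
\end{proposition}

\begin{proof}
Let $Y$ be the indicator of a stationary renewal process whose spacings satisfy $\P(T>k)=2^{-k}(k+1)^{-2}$ for $k\ge0$. The time since the last renewal is a Markov chain which jumps to $0$ with probability at least $1/2$ from every state. Hence $\phi(n)\le2^{-n}$. Let $\eps_1$ be uniform on $[1/2,3/2]$, and set $A(0,e)=2e$ and $A(1,e)=e/2$. Then (b) holds, and A3 follows from Lemma \ref{lem:A3}.

For $j\ge1$, the word $0^{k_0}10^{k_1}1\cdots10^{k_j}$ has probability at most $\prod_{i=0}^j\P(T>k_i)$. Given this word, the corresponding product of multipliers has mean $2^{k_0+\dots+k_j-j}$. The word $0^n$ has probability $\sum_{k\ge n}\P(T>k)/\E[T]\asymp2^{-n}(n+1)^{-2}$. Therefore
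\[
\sum_{n\ge0}Z_n(1)\le C+\sum_{j\ge1}2^{-j}(\pi^2/6)^{j+1}<\infty,\qquad Z_n(s)\ge c\,2^{(s-1)n}(n+1)^{-2}\quad(s\ge1).
\]
This gives $\Lambda(1)=0$, and $\E[\log A_1]<0$ by Jensen's inequality. The claims on the moments follow from $X_0=\sum_{n\ge0}\Pi_{-n,0}$.
\end{proof}

\section{Applications in econometrics and queueing}\label{sec:appl}

\subsection{Affine recursions}

\begin{corollary}\label{cor:affine}
Let $((M_n,N_n))_{n\in\Z}$ be a stationary $\psi$-mixing sequence in $\R^2$, with $M_1\ne0$ a.s.\ and $\E[\log|M_1|]<0$. Suppose that $\log|M_1|$ satisfies A3 and that, for some $\kappa>0$,
\[
\lim_{n\to\infty}\frac1n\log\E\left[|M_1\cdots M_n|^{\kappa}\right]=0,\qquad\E[|N_1|^{\kappa}]<\infty .
\]
Suppose also that $\log|M_1|$ is bounded, or that $\psi(1)<\infty$ and $\E[|M_1|^{\kappa}\log^+|M_1|]<\infty$. Let $(X_n)$ be the stationary solution of $X_n=M_nX_{n-1}+N_n$. Then $x^{\kappa}\P(|X_0|>x)$ has a finite limit. If $M_1>0$ a.s., so do $x^{\kappa}\P(X_0>x)$ and $x^{\kappa}\P(X_0<-x)$. If in addition $N_1\ge0$ a.s.\ and $\P(N_1>0)>0$, the limit of $x^{\kappa}\P(X_0>x)$ is positive.
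\end{corollary}

\begin{proof}
Take $Y_{n-1}=(M_n,N_n)$ and a constant noise. The solution $X_n=\sum_{k\le n}N_kM_{k+1}\cdots M_n$ is causal. Condition \eqref{eq:drift} holds with $A_n=|M_n|$ and $B_n=|N_n|$ for $V(x)=|x|$, and also for $V(x)=x^{\pm}$ when $M_1>0$. Apply Theorem \ref{thm:main}. Positivity is read from \eqref{eq:tail}.
\end{proof}

\subsection{A location-scale autoregressive model}

We now consider the model of \cite[Section 3.1]{LT},
\[
X_n=r(Y_{n-1},X_{n-1})+\eps_n\,\sigma(Y_{n-1},X_{n-1}),
\]
with standard Gaussian noise. Suppose that there are measurable functions $a_0,a_1,b,\sigma_0$ such that
\[
|r(y,x)-a_0(y)x|+\big|\sigma(y,x)-a_1(y)|x|\big|\le b(y),\qquad\sigma(y,x)\ge\sigma_0(y)>0,
\]
where $a_1>0$ and $a_0$, $a_1$, $1/a_1$ are bounded. This covers AR--ARCH models whose coefficients depend on the covariates. Set $A(y,e)=|a_0(y)+a_1(y)e|$.

\begin{proposition}
If $Y$ is stationary and $\psi$-mixing and $\E[\log A_1]<0$, then $\Lambda$ has a unique positive zero $\kappa$. If moreover $\E[b(Y_0)^{\kappa}]<\infty$, then the stationary solution satisfies $\P(|X_0|>x)\sim C_*x^{-\kappa}$ with $C_*>0$, and Theorem \ref{thm:ext} applies to $(|X_n|)$.
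\end{proposition}

\begin{proof}
Condition (b) holds for every exponent. By Lemma \ref{lem:gap}, $\Lambda$ is finite and convex on $[0,\infty)$ and takes a negative value. For $s\ge1$, symmetry and convexity give $\E[A(y,\eps_1)^s]\ge(\inf a_1)^s\,\E[|\eps_1|^s]$, which tends to infinity with $s$. Hence $\kappa$ exists and is unique.

The transition kernel is unchanged if $\eps_n$ is replaced by $-\eps_n$ when $X_{n-1}<0$. In this representation, \eqref{eq:drift} holds with $V(x)=|x|$ and $B(y,e)=b(y)(1+|e|)$. Condition A3 follows from Lemma \ref{lem:A3}. For $|x|\le R$, the transition laws are Gaussian, and their means, variances and inverse variances are bounded by a measurable function of $y$. This gives \eqref{eq:minor}. Finally, the conditional law of $|X_0|$ given $Y$ has unbounded support. We conclude by Lemma \ref{lem:exist} and Theorem \ref{thm:main}.
\end{proof}

\subsection{The Cram\'er--Lundberg estimate}

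Let $\zeta_n=\zeta(Y_{n-1},\eps_n)$ be the difference between a service time and an interarrival time in a single-server queue. The stationary waiting time is $L_0=\sup_{n\ge0}(\zeta_{-n+1}+\dots+\zeta_0)$. For $\psi$-mixing input, the next result sharpens the logarithmic asymptotics of \cite{GW}.

\begin{corollary}
If Assumption \ref{as:main} holds with $A_n=e^{\zeta_n}$ and $B_n=1$, then $\P(L_0>t)\sim C_*e^{-\kappa t}$ with $0<C_*<\infty$.
\end{corollary}

\begin{proof}
We have $L_n=(L_{n-1}+\zeta_n)^+$. For $V(x)=e^x$ this reads $V_n=\max(1,A_nV_{n-1})$, so \eqref{eq:drift} holds. The integrand in \eqref{eq:tail} is nonnegative. If it vanished a.s., we would have $1\le V_n=\Pi_nV_0\to0$.
\end{proof}

\section{Stochastic gradient Langevin algorithm}\label{sec:sgld}

Consider the iteration
\[
X_n=X_{n-1}-\lambda H(X_{n-1},Y_{n-1})+\sqrt{2\lambda/\beta}\,\eps_n
\]
in $\R^d$, with $\lambda,\beta>0$ and standard Gaussian noise. In \cite[Section 4]{LT}, the dissipativity coefficient $\Delta(y)$ may be negative for some data, and a moment of small order is obtained. We find the exact tail when the update is asymptotically radial, that is, when
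\[
\|H(x,y)-\Delta(y)x\|\le v(y)
\]
for measurable real functions $\Delta$ and $v$. We suppose that $\lambda\sup|\Delta|<1$ and set $A(y,e)=1-\lambda\Delta(y)$.

\begin{proposition}
Let $Y$ be stationary and $\psi$-mixing. Suppose that A3 holds, that $\E[\log A_1]<0$, and that $\Lambda(s)>0$ for some $s>0$. Then $\Lambda$ has a unique positive zero $\kappa$. If $\E[v(Y_0)^{\kappa}]<\infty$, then the stationary solution satisfies $\P(\|X_0\|>x)\sim C_*x^{-\kappa}$ with $C_*>0$, and Theorem \ref{thm:ext} applies to $(\|X_n\|)$.
\end{proposition}

\begin{proof}
Since $\log A$ is bounded, (b) holds for every exponent, and Lemma \ref{lem:gap} gives the existence and uniqueness of $\kappa$. Condition \eqref{eq:drift} holds with $V(x)=\|x\|$ and $B(y,e)=\lambda v(y)+\sqrt{2\lambda/\beta}\,\|e\|$. The Gaussian noise gives \eqref{eq:minor} and an unbounded conditional support. Apply Lemma \ref{lem:exist} and Theorem \ref{thm:main}.
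\end{proof}

\paragraph{Note.} If $\psi(1)<1$, then $Z_n(s)\ge((1-\psi(1))\E[A_1^s])^n$. In that case $\Lambda$ takes a positive value as soon as $\P(\Delta(Y_0)<0)>0$, however small the step size is.

\appendix

\section{Proof of Theorem \ref{thm:renewal}}

We first estimate weighted expectations across a gap and construct the tilted law $\Q$. We then transfer A3 to $\Q$, prove a renewal theorem under $\Q$, and remove the tilt.

\subsection{Basic lemmas and notations}

Fix $m\ge1$ such that $\psi(m+1)\le1/2$. Subadditivity arguments like the one below are standard for $\psi$-mixing sequences; see \cite{Bryc}.

\begin{lemma}\label{lem:gap}
Assume A1, and assume (a) or (b) for some $\kappa>0$. Let $0\le s\le\kappa$, and let $F,G\ge0$ be measurable with respect to $\F^-$ and $\F_{(m,\infty)}$. The following statements hold, with constants which do not depend on $s$, $F$, $G$ or $n$.
\begin{enumerate}
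\item There are numbers $(p_j)_{j\in\Z}$ with $\sum_je^{\kappa j}p_j<\infty$ such that
\begin{equation}\label{eq:gap}
\E[F\,\Pi_m^s\,G]\asymp\E[F]\E[G],\qquad\E\left[FG;\lfloor S_m\rfloor=j\right]\le p_j\,\E[F]\E[G].
\end{equation}
\item The function $\Lambda$ is well defined, finite and convex on $[0,\kappa]$. For $n\ge0$,
\begin{equation}\label{eq:growth}
Z_n(s)\asymp e^{n\Lambda(s)},\qquad\E[F\,\Pi_n^s]\le Ce^{n\Lambda(s)}\E[F].
\end{equation}
\item If $\E[\log A_1]<0$, then $\Lambda$ takes a negative value. Under A2, $\Lambda<0$ on $(0,\kappa)$ and
\begin{equation}\label{eq:withB}
\E\left[F\,\Pi_n^s\,B_n^{\kappa-s}\right]\le Ce^{n\Lambda(s)}\E[F],\qquad n>m .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
We may take $F$ and $G$ bounded. By \eqref{eq:psi}, $\E[FG]$ lies between $\frac12\E[F]\E[G]$ and $\frac32\E[F]\E[G]$. We also have the crude bound
\begin{equation}\label{eq:crude}
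\E[F\,\Pi_n^s]\le C^n\E[F].
\end{equation}
It follows from \eqref{eq:psi} with $g=0$ in case (a), and by integrating $\eps_1,\dots,\eps_n$ in case (b).

1. In case (a), every $\F_{(0,m]}$-measurable $U\ge0$ satisfies $\E[FUG]\le(1+\psi(1))^2\E[F]\E[U]\E[G]$. This gives both upper bounds, with $p_j=(1+\psi(1))^2\P(\lfloor S_m\rfloor=j)$. It also shows that $\E[FG;S_m<-J]\le\frac14\E[F]\E[G]$ for a large constant $J$. Hence $\E[F\Pi_m^sG]\ge\frac14e^{-\kappa J}\E[F]\E[G]$.

In case (b), the Paley--Zygmund inequality gives $\eta\in(0,1)$ with $\P(A(y,\eps_1)\ge\eta)\ge\eta$ for all $y$. Thus $\E[A(y,\eps_1)^s]\asymp1$ uniformly in $y$ and $s$. Since $F$ and $G$ do not involve $\eps_1,\dots,\eps_m$, we can integrate these variables first. This gives \eqref{eq:gap}, with $p_j=C\min(1,e^{-\kappa'j})$ by Markov's inequality.

2. By point 1, $cZ_a(s)Z_b(s)\le Z_{a+m+b}(s)\le CZ_a(s)Z_b(s)$. So $(CZ_{n-m}(s))_{n\ge m}$ is submultiplicative and $(cZ_{n-m}(s))_{n\ge m}$ is supermultiplicative. By Fekete's lemma, $\Lambda(s)$ exists and
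\[
cZ_n(s)\le e^{(n+m)\Lambda(s)}\le CZ_n(s),\qquad n\ge0 .
\]
The case $n=0$ shows that $e^{m\Lambda(s)}\asymp1$, and the first part of \eqref{eq:growth} follows. The second part follows from \eqref{eq:gap} when $n\ge m$, and from \eqref{eq:crude} when $n<m$. Convexity follows from H\"older's inequality.

3. Fix $J>0$. For large $n$, the variables $\Pi_n^{J/n}$ are bounded in $L^2$, because $Z_n(2J/n)\le Z_n(\kappa)^{2J/(\kappa n)}$. The ergodic theorem therefore gives $Z_n(J/n)\to\exp(J\,\E[\log A_1])$. Choosing $J$ and then $n$ large, we obtain $\Lambda(J/n)<0$ from \eqref{eq:growth}. Under A2 we have $\Lambda(0)=\Lambda(\kappa)=0$, so $\Lambda<0$ on $(0,\kappa)$ by convexity. For \eqref{eq:withB}, apply \eqref{eq:gap} to the gap $(n-m-1,n-1]$. Then use \eqref{eq:growth} and $A_n^sB_n^{\kappa-s}\le A_n^{\kappa}+B_n^{\kappa}$.
\end{proof}

From now on Assumption \ref{as:main} is in force. We write $Z_n=Z_n(\kappa)$, so that $Z_n\asymp1$.

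\subsection{The tilted environment}

\begin{lemma}\label{lem:Q}
There are a shift-invariant probability $\Q$ on $\Omega$ and a constant $c_0>0$ such that, for all $i\le j$, all $\F_{(i,j]}$-measurable $\Phi\ge0$ and all $g\ge m$,
\begin{equation}\label{eq:Q1}
\EQ[\Phi]\asymp\E\left[\Pi_{i,j}^{\kappa}\Phi\right]
\end{equation}
and
\begin{equation}\label{eq:Q2}
(1-\psi(g+1))^2\,\E[\Phi]\le c_0^{-1}\,\EQ\left[\Pi_{i-g,j+g}^{-\kappa}\Phi\right]\le(1+\psi(g+1))^2\,\E[\Phi].
\end{equation}
The constants do not depend on $i$, $j$, $g$ or $\Phi$.
\end{lemma}

\begin{proof}
Consider the finite measures
\[
\Q_N=\frac1{N^2}\sum_{N\le a,b<2N}\Pi_{-a,b}^{\kappa}\cdot\P .
\]
For large $N$, two applications of \eqref{eq:gap} give $\E[\Pi_{-a,b}^{\kappa}\Phi]\asymp Z_{a+i-m}\,\E[\Pi_{i,j}^{\kappa}\Phi]\,Z_{b-j-m}$. Hence the density of $\Q_N$ on $\F_{(i,j]}$ is $\Pi_{i,j}^{\kappa}d^N_{i,j}$, with $c\le d^N_{i,j}\le C$.

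Choose a subsequence along which every $d^N_{i,j}$ converges weak-$*$ in $L^\infty(\P)$, and $N^{-1}\sum_{N\le a<2N}Z_a$ converges to some $z>0$. The limiting marginals are consistent, so they define a finite measure $\Q'$ on $\Omega$. Shifting $\Q_N$ changes only $O(N)$ of the $N^2$ measures in the sum, and each has bounded mass. Thus $\Q'$ is shift-invariant. The probability $\Q=\Q'/\Q'(\Omega)$ satisfies \eqref{eq:Q1}.

For \eqref{eq:Q2}, we may take $\Phi$ bounded. Then
\[
\E\left[\Phi\,d^N_{i-g,j+g}\right]=\int\Pi_{i-g,j+g}^{-\kappa}\Phi\,\dint\Q_N=\frac1{N^2}\sum_{N\le a,b<2N}\E\left[\Pi_{-a,i-g}^{\kappa}\,\Phi\,\Pi_{j+g,b}^{\kappa}\right].
\]
By \eqref{eq:psi}, the summand lies between the two numbers $(1\pm\psi(g+1))^2Z_{a+i-g}\,\E[\Phi]\,Z_{b-j-g}$. Since $(Z_n)$ is bounded, the averages of $Z_{a+i-g}$ over $a$ and of $Z_{b-j-g}$ over $b$ both tend to $z$, for any fixed $i,j,g$. This proves \eqref{eq:Q2} with $c_0=z^2/\Q'(\Omega)$.
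\end{proof}

\begin{lemma}\label{lem:Qmix}
There is a summable sequence $(q_j)_{j\in\Z}$ such that, for $F,G\ge0$ measurable with respect to $\F^-$ and $\F_{(m,\infty)}$,
\begin{equation}\label{eq:Q3}
\EQ[FG]\asymp\EQ[F]\EQ[G],\qquad\EQ\left[FG;\lfloor S_m\rfloor=j\right]\le q_j\,\EQ[F]\EQ[G].
\end{equation}
The shift is mixing under $\Q$. The variable $S_1$ is $\Q$-integrable, the limit $\mu$ exists, and $\mu=\EQ[S_1]>0$.
\end{lemma}

\begin{proof}
For local $F$ and $G$, \eqref{eq:Q3} follows from \eqref{eq:Q1} and \eqref{eq:gap}, with $q_j=Ce^{\kappa j}p_j$. A monotone class argument gives the general case.

Let $E\in\bigcap_n\F_{(n,\infty)}$. Then $\Q(E'\cap E)\ge c\,\Q(E')\Q(E)$ for every local event $E'$, hence for every event $E'$. Taking $E'=E^c$ shows that the tail $\sigma$-field is trivial. The shift is therefore mixing.

By \eqref{eq:Q1} and A2, $\EQ|S_1|\le C\,\E[A_1^{\kappa}|\log A_1|]<\infty$. Put $\mu=\EQ[S_1]$. The ergodic theorem gives $\E[\Pi_n^{\kappa}|S_n/n-\mu|]\le C\,\EQ|S_n/n-\mu|\to0$, so $\mu$ is the limit in Theorem \ref{thm:renewal}. Finally,
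\[
e^{-\kappa\mu n/2}\le\EQ\big[\Pi_n^{-\kappa/2}\big]\le CZ_n(\kappa/2)\to0,
\]
which shows that $\mu>0$.
\end{proof}

\begin{lemma}\label{lem:bounds}
Let $I$ be an interval of length $1$. For every $\F^-$-measurable $F\ge0$,
\begin{equation}\label{eq:RB}
\sum_{n\ge0}\E\left[F\,\Pi_n^{\kappa};S_n\in I\right]\le C\,\E[F].
\end{equation}
For every $k\ge0$ and all $\F_{(-k,k]}$-measurable $F,G\ge0$,
\begin{equation}\label{eq:key}
\sum_{n\ge2k+2m}\EQ\left[F\cdot G\circ\theta^n;S_n\in I\right]\le C\,\EQ[F]\EQ[G].
\end{equation}
The constants depend neither on $I$ nor on $k$.
\end{lemma}

\begin{proof}
Let $\tau=\inf\{n\ge0:S_n\in I\}$. If $\tau=n$ and $S_{n+l}\in I$, then $\Pi_{n,n+l}\le e$. By \eqref{eq:growth} and \eqref{eq:Q1},
\begin{equation}\label{eq:RB0}
\sum_{n\ge0}\E[\Pi_n^{\kappa};S_n\in I]\le e^{\kappa/2}\sum_{n,l\ge0}\E\big[\Pi_n^{\kappa}\Pi_{n,n+l}^{\kappa/2};\tau=n\big]\le C\sum_{n\ge0}\Q(\tau=n)\le C .
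\end{equation}
In \eqref{eq:RB}, the terms with $n<m$ are bounded by \eqref{eq:growth}. For the others, we split according to $j=\lfloor S_m\rfloor$, which confines $S_{m,n}$ to an interval of length $2$. By \eqref{eq:gap} and \eqref{eq:RB0}, their sum is at most $C\sum_je^{\kappa j}p_j\,\E[F]$.

For \eqref{eq:key}, write
\[
S_n=S_{0,k}+S_{k,k+m}+S_{k+m,n-k-m}+S_{n-k-m,n-k}+S_{n-k,n}.
\]
Fix the integer parts $a,i,j,b$ of the first, second, fourth and fifth terms. On $\{S_n\in I\}$, the middle term then lies in an interval $I'$ of length $5$ which does not depend on $n$. Two applications of \eqref{eq:Q3} bound the corresponding contribution by
\[
\EQ\left[F;\lfloor S_k\rfloor=a\right]\,q_i\,\Q(S_{n-2k-2m}\in I')\,q_j\,\EQ\left[G;\lfloor S_{-k,0}\rfloor=b\right].
\]
Sum over $n$, using \eqref{eq:Q1} and \eqref{eq:RB0}, and then over $a,i,j,b$.
\end{proof}

\subsection{Non-arithmeticity under the tilted law}

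The laws $\P$ and $\Q$ are mutually singular, since $S_n/n$ has different limits under them. The next lemma therefore needs an argument.

\begin{lemma}\label{lem:nonarith}
Condition A3 holds under $\Q$.
\end{lemma}

\begin{proof}
Suppose that \eqref{eq:cob} holds $\Q$-a.s., with $\nu\ne0$ and $|\chi|=1$. Define $\chi_k^{\pm}$ by \eqref{eq:chipm}, with conditional expectations taken under $\Q$. As in the proof of Lemma \ref{lem:A3}, $\delta_k:=\EQ|\chi-\chi_k^{\pm}|\to0$, and under $\Q$ the function $\chi$ has versions measurable with respect to $\F^-$ and to $\F^+$. Since $\chi\,e^{\ii\nu S_n}\,\bar\chi\circ\theta^n=1$, the local function
\[
D_n=\Big|1-\chi_k^-\,e^{\ii\nu S_n}\,\overline{\chi_k^+}\circ\theta^n\Big|
\]
satisfies $D_n\le|\chi-\chi_k^-|+|\chi-\chi_k^+|\circ\theta^n$ $\Q$-a.s.

If $F\ge0$ is $\F_{(-l,0]}$-measurable, then \eqref{eq:Q1} gives $\EQ[F\Pi_n^{-\kappa}]\le C\,\E[F\Pi_{-l,0}^{\kappa}]\le C\,\EQ[F]$. The resulting inequality extends to all $\F^-$-measurable $F\ge0$. It holds in the same way for $\F_{(n,\infty)}$-measurable $F\ge0$. Consequently,
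\[
\E\left[\Pi_{-2k,0}^{\kappa}\,D_n\,\Pi_{n,n+2k}^{\kappa}\right]\le C\,\EQ\left[D_n\Pi_n^{-\kappa}\right]\le C\delta_k ,
\]
uniformly in $n$ and $k$. On the other hand, $\E[\Pi_{-2k,0}^{\kappa}\Pi_{n,n+2k}^{\kappa}]\ge\frac12Z_{2k}^2\ge c$ for $n\ge m$.

Fix $k$ large, and put $f_1=\Pi_{-2k,0}^{\kappa}\chi_k^-$ and $f_2=\Pi_{2k}^{\kappa}\overline{\chi_k^+}$. We have shown that
\[
\inf_{n\ge m}\ \mathrm{Re}\,\E\left[f_1\,e^{\ii\nu S_n}\,f_2\circ\theta^n\right]>0 .
\]
By \eqref{eq:psi}, this remains true when $f_1$ and $f_2$ are truncated at a sufficiently high level. The mean ergodic theorem now shows that the unitary operator $u\mapsto e^{\ii\nu S_1}u\circ\theta$ of $L^2(\P)$ has a fixed vector $u\ne0$. Its modulus is constant because $\P$ is ergodic. Hence $\bar u/|u|$ solves \eqref{eq:cob} $\P$-a.s., contrary to A3.
\end{proof}

On $\Omega\times\Omega\times\R$, consider the measure $\M=\Q\otimes\Q\otimes\mathrm{Leb}$ and the invertible $\M$-preserving maps
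\[
T_1(\omega,\omega',s)=(\theta\omega,\omega',s-S_1(\omega)),\qquad T_2(\omega,\omega',s)=(\omega,\theta\omega',s+S_1(\omega')).
\]

\begin{lemma}\label{lem:liouville}
A function $h\in L^\infty(\M)$ which is invariant under $T_1$ and $T_2$ is constant.
\end{lemma}

\begin{proof}
On $(\Omega\times\R,\Q\otimes\mathrm{Leb})$, let $\hat\theta(\omega,u)=(\theta\omega,u-S_1(\omega))$ and
\[
D=\Big\{(\omega,u):0\le u<\inf_{k\ge1}S_k(\omega)\Big\}.
\]
Put $S_n=-S_{n,0}$ for $n<0$. Then $\hat\theta^n(\omega,u)\in D$ if and only if $n$ is the last integer with $S_n(\omega)\le u$. Since $\mu>0$, there is a.e.\ exactly one such $n$. So $D$ is a fundamental domain for $\hat\theta$, and its measure is at most $\EQ|S_1|<\infty$. The translations in $u$ commute with $\hat\theta$ and induce a measure-preserving flow on $D$.

An eigenfunction of this flow with frequency $\nu$ lifts to a $\hat\theta$-invariant function of the form $e^{\ii\nu u}\chi(\omega)$. Invariance means that $\chi$ solves \eqref{eq:cob} $\Q$-a.s. By ergodicity $|\chi|$ is constant. Lemma \ref{lem:nonarith} forces $\nu=0$, and then $\chi$ is constant.

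Thus the flow has only constant eigenfunctions. It is therefore weakly mixing, and its Cartesian square is ergodic \cite{CFS}. The function $(\omega,u,\omega',u')\mapsto h(\omega,\omega',u-u')$ is $\hat\theta$-invariant in $(\omega,u)$ and in $(\omega',u')$, so it descends to $D\times D$. There it is invariant under the square of the flow. Hence it is constant.
\end{proof}

\subsection{A renewal theorem under the tilted law}

\begin{proposition}\label{prop:Qrenewal}
Let $F,G\ge0$ be local and $\Q$-integrable, with $\EQ[F\cdot G\circ\theta^n]<\infty$ for all $n\ge0$. Let $\rho\in C_c(\R)$ be nonnegative. Then
\begin{equation}\label{eq:Qren}
\lim_{t\to\infty}\sum_{n\ge0}\EQ\left[F\,\rho(S_n-t)\,G\circ\theta^n\right]=\frac1\mu\,\EQ[F]\EQ[G]\int\rho .
\end{equation}
\end{proposition}

\begin{proof}
Given $t_j\to\infty$, it suffices to prove convergence along a subsequence. Each term of the series tends to $0$ as $t\to\infty$. We can therefore choose $n_j\to\infty$ so slowly that the terms with $n<n_j$ contribute $o(1)$ at $t=t_j$, and that
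\begin{equation}\label{eq:slow}
\Q\Big(\max_{0\le n\le n_j}S_n>t_j/2\Big)\to0 .
\end{equation}
Define measures $\M_j$ on $\Omega\times\Omega\times\R$ by
\[
\M_j(\Phi)=\sum_{n\ge n_j}\int_{\R}\int_\Omega\Phi(\omega,\theta^n\omega,s)\,\rho(S_n(\omega)-t_j-s)\,\Q(\dint\omega)\,\dint s .
\]

\emph{Step 1: a bounded limit density.} Let $\mathcal A_k=\F_{(-k,k]}\otimes\F_{(-k,k]}\otimes\mathcal B(\R)$. If $n_j\ge2k+2m$, then \eqref{eq:key} gives $\M_j\le C\,\M$ on product sets of $\mathcal A_k$, and hence on $\mathcal A_k$. The constant does not depend on $k$. By weak-$*$ compactness and a diagonal argument, we may assume that $\M_j(\Phi)$ converges for every $\Phi\in\mathcal D:=\bigcup_kL^1(\mathcal A_k,\M)$. The limit is bounded by $C\,\M(|\Phi|)$, and $\mathcal D$ is dense in $L^1(\M)$. So there is $h\in L^\infty(\M)$ with
\[
\M_j(\Phi)\to\M(h\Phi),\qquad\Phi\in\mathcal D .
\]

\emph{Step 2: the density is constant.} Let $\Phi\in\mathcal D$ be bounded, with bounded support in $s$. Then $\Phi\circ T_1$ and $\Phi\circ T_2$ belong to $\mathcal D$. By a change of variable in $s$ and stationarity, $\M_j(\Phi\circ T_1)$ is the series defining $\M_j(\Phi)$ started at $n_j-1$. Likewise, $\M_j(\Phi\circ T_2)$ is this series started at $n_j+1$. In each case the difference is one term, which tends to $0$ by \eqref{eq:slow}. Hence $h$ is invariant under $T_1$ and $T_2$, and it is constant by Lemma \ref{lem:liouville}.

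\emph{Step 3: its value.} Take $\Phi(\omega,\omega',s)=\ind_{\{s+S_1(\omega')>0\}}-\ind_{\{s>0\}}$. Then $\Phi\in\mathcal D$ and $\M(\Phi)=\mu$. Since $S_n\to\infty$ $\Q$-a.s.,
\begin{align*}
\M_j(\Phi)&=\int\rho(v)\sum_{n\ge n_j}\big(\Q(S_{n+1}>t_j+v)-\Q(S_n>t_j+v)\big)\,\dint v\\
&=\int\rho(v)\,\Q(S_{n_j}\le t_j+v)\,\dint v\longrightarrow\int\rho .
\end{align*}
Therefore $h=\mu^{-1}\int\rho$.

\emph{Step 4: conclusion.} Let $u_j(s)=\sum_{n\ge n_j}\E_{\Q}[F\,\rho(S_n-t_j-s)\,G\circ\theta^n]$. Taking $\Phi=F(\omega)G(\omega')\ind_{[0,\delta]}(s)$, we get $\delta^{-1}\int_0^{\delta}u_j\to h\,\EQ[F]\EQ[G]$ for every $\delta>0$. By \eqref{eq:key} and the uniform continuity of $\rho$, the functions $u_j$ with $j$ large are equicontinuous. Thus $u_j(0)$ has the same limit, which proves \eqref{eq:Qren}.
\end{proof}

\subsection{End of the proof of Theorem \ref{thm:renewal}}

The assertion on $\mu$ is in Lemma \ref{lem:Qmix}. Let first $F,G\ge0$ be bounded and measurable with respect to $\F_{(-k,0]}$ and $\F_{(0,k]}$. For $g\ge m$, set
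\[
F_g=F\,\Pi_{-k-g,0}^{-\kappa},\qquad G_g=G\,\Pi_{0,k+g}^{-\kappa},\qquad L_g(F,G)=c_0^{-1}\,\EQ[F_g]\,\EQ[G_g].
\]
By \eqref{eq:Q1}, the local functions $F_g$, $G_g$ and $F_g\cdot G_g\circ\theta^n$ are $\Q$-integrable. Let $w\ge0$ be a bounded Borel function. Apply \eqref{eq:Q2} on $(-k,n+k]$ to $\Phi=F\,\Pi_n^{\kappa}\,w(S_n)\,G\circ\theta^n$. This gives
\begin{equation}\label{eq:untilt}
\E\left[F\,\Pi_n^{\kappa}\,w(S_n)\,G\circ\theta^n\right]=\big(1+O(\psi(g+1))\big)\,c_0^{-1}\,\EQ\left[F_g\,w(S_n)\,G_g\circ\theta^n\right],
\end{equation}
where the constant in $O(\cdot)$ is absolute. In particular, it does not depend on $n$ or $w$.

Take $w=1$. The shift is mixing under $\Q$, and \eqref{eq:Q3} allows us to truncate $F_g$ and $G_g$. Hence $\EQ[F_g\cdot G_g\circ\theta^n]\to\EQ[F_g]\EQ[G_g]$. All limit points of the bounded sequence $\E[F\Pi_n^{\kappa}G\circ\theta^n]$ are thus equal to $(1+O(\psi(g+1)))L_g(F,G)$. Letting $g\to\infty$, we find that both limits in
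\[
L(F,G):=\lim_{n\to\infty}\E\left[F\,\Pi_n^{\kappa}\,G\circ\theta^n\right]=\lim_{g\to\infty}L_g(F,G)
\]
exist and agree.

The second expression shows that $L(F,G)L(1,1)=L(F,1)L(1,G)$. The first shows that $L$ is additive and homogeneous in each argument. With \eqref{eq:gap}, it also gives $L(F,1)\asymp\E[F]$ and $L(1,G)\asymp\E[G]$. Local functions are dense in $L^1$, so $L(F,1)=\E[h_-F]$ and $L(1,G)/L(1,1)=\E[h_+G]$ for some $\F^{\pm}$-measurable functions $h_\pm\asymp1$. This proves \eqref{eq:R1} for our $F$ and $G$.

Now take $w=\rho(\cdot-t)$ with $\rho\ge0$, and sum \eqref{eq:untilt} over $n$. Let $t\to\infty$, using Proposition \ref{prop:Qrenewal}, and then let $g\to\infty$. This proves \eqref{eq:R2} for the same $F$ and $G$. Linearity removes the sign restrictions. The bounds \eqref{eq:growth} and \eqref{eq:RB} extend both statements to every $F\in L^1(\F^-)$. \qed

\section{Proof of Theorem \ref{thm:main}}

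Replacing $B$ by $1+B$, we may assume that $B\ge1$. Iterating \eqref{eq:drift} gives
\begin{equation}\label{eq:iter}
|V_n-\Pi_nV_0|\le\sum_{k=1}^nB_k\Pi_{k,n}=\Pi_nR_n,\qquad\text{where }\ R_n=\sum_{k=1}^n\frac{B_k}{\Pi_k}.
\end{equation}
By the ergodic theorem, $\Pi_n\to0$ a.s. Hence $V_{-n}\Pi_{-n,0}\to0$ in probability, and
\begin{equation}\label{eq:perp}
V_0\le\bar V_0:=\sum_{k\ge0}B_{-k}\Pi_{-k,0}.
\end{equation}
The series converges a.s., because it has a finite moment of order $\min(1,\kappa/2)$ by \eqref{eq:growth}.

\subsection{Existence of the limit}

We first show that $V_0^{\kappa}-(A_0V_{-1})^{\kappa}$ is integrable. If $\kappa\le1$, its absolute value is at most $B_0^{\kappa}$. If $\kappa>1$, let $s=\kappa-1$. By \eqref{eq:drift} and \eqref{eq:perp},
\[
\left|V_0^{\kappa}-(A_0V_{-1})^{\kappa}\right|\le CB_0^{\kappa}+CB_0\Big(\sum_{k\ge1}B_{-k}\Pi_{-k,0}\Big)^{s}.
\]
The numbers $\E[B_0(B_{-k}\Pi_{-k,0})^s]=\E[B_0^s\,\Pi_k^s\,B_k]$ are finite, by H\"older's inequality and \eqref{eq:growth}. They decay geometrically by \eqref{eq:withB}. Integrability follows from subadditivity if $s\le1$, and from Minkowski's inequality for the measure $B_0\cdot\P$ if $s>1$.

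We now follow Goldie's telescoping argument, conditionally on $W$. Using regular conditional laws, set
\[
D(s)=e^{\kappa s}\big(\P(V_0>e^s\mid W)-\P(A_0V_{-1}>e^s\mid W)\big),\qquad s\in\R .
\]
By causality, $D(s)$ is $\F^-$-measurable. By Fubini's theorem,
\[
\int\E|D(s)|\,\dint s\le\frac1\kappa\,\E\left|V_0^{\kappa}-(A_0V_{-1})^{\kappa}\right|<\infty,\qquad\int\E[h_-D(s)]\,\dint s=\mu C_* .
\]

Let $G\ge0$ be bounded, local and $\F^+$-measurable, and put $u(t)=e^{\kappa t}\E[G;V_0>e^t]$. The sequence $e^{\kappa t}\E[G;V_{-n}\Pi_{-n,0}>e^t]$ starts at $u(t)$ and tends to $0$. Summing its successive differences and using stationarity, we obtain
\begin{align*}
u(t)&=\sum_{n\ge0}e^{\kappa t}\,\E\left[\left(\ind_{\{V_0\Pi_n>e^t\}}-\ind_{\{A_0V_{-1}\Pi_n>e^t\}}\right)G\circ\theta^n\right]\\
&=\sum_{n\ge0}\E\left[D(t-S_n)\,\Pi_n^{\kappa}\,G\circ\theta^n\right].
\end{align*}
Let $\rho\in C_c(\R)$ be a probability density. Then
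\[
\int\rho(v)\,u(t+v)\,\dint v=\int\sum_{n\ge0}\E\left[D(s)\,\Pi_n^{\kappa}\,\rho(S_n+s-t)\,G\circ\theta^n\right]\dint s .
\]
By \eqref{eq:RB}, the same series with $|D(s)|$ in place of $D(s)$ is at most $C\,\E|D(s)|$, uniformly in $t$. This justifies the interchange. By \eqref{eq:R2} and dominated convergence, the right-hand side tends to $C_*\E^*[G]$.

Finally, $e^{-\kappa t}u(t)$ is nonincreasing. The left-hand side is therefore at most $e^{\kappa\delta}u(t)$ if $\rho$ is supported in $[0,\delta]$, and at least $e^{-\kappa\delta}u(t)$ if $\rho$ is supported in $[-\delta,0]$. Letting $\delta\to0$, we get $u(t)\to C_*\E^*[G]$. This proves point 1.

\subsection{Positivity of the limit}

Let $\delta=\min(1,\kappa/2)$ and $b=\sum_{k=1}^m\E[B_k^{\kappa}\mid\F^-]$. The variable $b\ge1$ is integrable and is a function of $Y$ only. It is bounded in case (a). By subadditivity and \eqref{eq:growth},
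\[
\E\big[\Pi_n^{\kappa}R_n^{\delta}\mid\F^-\big]\le C\sum_{k=1}^n\E\big[\Pi_k^{\kappa-\delta}B_k^{\delta}\mid\F^-\big]\le Cb^{\delta/\kappa}.
\]
In the last step we used H\"older's inequality and \eqref{eq:growth} for $k\le m$, and \eqref{eq:withB} for $k>m$. Moreover, $\E[\Pi_n^{\kappa}\mid\F^-]\ge c$ for $n\ge m$, by \eqref{eq:gap}. Markov's inequality now gives constants $c_1,c_2>0$ such that, for all $K>0$ and $n\ge m$,
\begin{equation}\label{eq:escape}
\E\left[\Pi_n^{\kappa}\ind_{\{R_n\le K/2\}}\mid\F^-\right]\ge c_1\qquad\text{on }\{c_2b^{1/\kappa}\le K\}.
\end{equation}

We claim that
\begin{equation}\label{eq:dicho}
C_*=0\quad\Longrightarrow\quad V_0\le c_2b^{1/\kappa}\ \text{ a.s.}
\end{equation}
Since $C_*>0$ implies $\E[V_0^{\kappa}]=\infty$, all the statements of point 2 follow from \eqref{eq:dicho} and the properties of $b$.

Suppose that $\P(V_0>c_2b^{1/\kappa})>0$. Then $E_0=\{c_2b^{1/\kappa}\le K\le V_0\le2K\}$ has positive probability for some $K>0$. By causality, $\P(E_0\mid W)$ is $\F^-$-measurable, so \eqref{eq:escape} gives
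\[
\E\left[\Pi_n^{\kappa};E_0\cap\{R_n\le K/2\}\right]\ge c_1\P(E_0),\qquad n\ge m .
\]
Also $\E[\Pi_n^{\kappa};S_n>2\mu n]\le C\,\Q(S_n>2\mu n)\to0$. For $n\ge1$, let
\[
E_n=\Big\{K\le V_{-n}\le2K,\quad\sum_{k=-n+1}^{0}\frac{B_k}{\Pi_{-n,k}}\le\frac K2,\quad S_{-n,0}\le2\mu n\Big\}.
\]
By stationarity, $\E[\Pi_{-n,0}^{\kappa};E_n]\ge c_1\P(E_0)/2$ for all large $n$. By \eqref{eq:iter}, on $E_n$ we have
\[
\tfrac12K\,\Pi_{-n,k}\le V_k\le3K\,\Pi_{-n,k},\qquad-n\le k\le0 .
\]

If $E_n$ and $E_l$ both occur, with $1\le l<n$, then $\frac12K\,\Pi_{-n,-l}\le V_{-l}\le2K$. Hence $B_{-l}/\Pi_{-n,-l}\ge1/4$. By the definition of $E_n$, there are at most $2K$ such $l$. So at most $2K+1$ of the events $E_n$, $n\ge1$, occur simultaneously. For large $N$ it follows that
\[
(2K+1)\,\E\left[V_0^{\kappa};V_0\le3Ke^{2\mu N}\right]\ge\Big(\frac K2\Big)^{\kappa}\sum_{n=1}^N\E\left[\Pi_{-n,0}^{\kappa};E_n\right]\ge cN .
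\]
If $C_*$ were zero, integration by parts would show that the left-hand side is $o(N)$. This proves \eqref{eq:dicho}. \qed

\section{Proof of Theorem \ref{thm:ext}}

We use the blocking and telescoping method of \cite{DH,BS,BJMW}. It needs a bound on joint exceedances, which we prove first.

For $k>m$ we have $V_k\le V_m\Pi_{m,k}+U_k$, where $U_k=\sum_{i=m+1}^kB_i\Pi_{i,k}$. The variable $U_k$ is $\F_{(m,\infty)}$-measurable and is stochastically dominated by $\bar V_0$. Theorem \ref{thm:main}, applied to the affine recursion solved by $\bar V$, gives $\P(\bar V_0>x)\le Cx^{-\kappa}$. By causality and \eqref{eq:psi},
\[
\P(V_0>x,\ U_k>x/2)\le Cx^{-2\kappa}.
\]
Let $s=\kappa/2$. By causality, Markov's inequality and \eqref{eq:growth},
\[
\P(V_0>x,\ V_m\Pi_{m,k}>x/2)\le Cx^{-s}e^{k\Lambda(s)}\,\E[V_m^s;V_0>x].
\]
Here $\E[V_m^s;V_0>x]\le x^s\P(V_0>x)+\E[V_m^s;V_m>x]\le Cx^{s-\kappa}$. Altogether,
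\begin{equation}\label{eq:AC}
\P(V_0>x,\ V_k>x)\le Cx^{-\kappa}\big(e^{k\Lambda(\kappa/2)}+x^{-\kappa}\big),\qquad k>m .
\end{equation}

Let $w:[0,\infty)\to[0,\infty]$ be nondecreasing and equal to zero on some interval $[0,\eta]$ with $\eta>0$. Write $w_k=w(V_k/a_n)$, so that $\P(w_k\ne0)=O(1/n)$. We show that
\begin{equation}\label{eq:laplace}
\E\big[e^{-(w_1+\dots+w_n)}\big]\to e^{-I_\infty},
\end{equation}
where, for $j\le\infty$,
\[
I_j=\int_0^\infty\big(1-e^{-w(v)}\big)\,\E^*\Big[e^{-\sum_{k=1}^jw(v\Pi_k)}\Big]\,\kappa v^{-\kappa-1}\,\dint v .
\]

Let $l_n=\lfloor\sqrt n\rfloor$. Choose integers $r_n=o(n)$ such that $l_n+n\,\alpha(l_n)=o(r_n)$, where $\alpha(\cdot)$ denotes the mixing coefficients of $(V_k)$. Divide $\{1,\dots,n\}$ into blocks of length $r_n$. Removing the incomplete block and the last $l_n$ indices of every block removes $o(n)$ indices, and changes the expectation in \eqref{eq:laplace} by $o(1)$. The remaining blocks factorize up to an error $O(n\,\alpha(l_n)/r_n)$. Restoring the $l_n$ indices in each factor again costs $o(1)$ in total. Therefore
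\[
\E\big[e^{-(w_1+\dots+w_n)}\big]=\Big(\E\big[e^{-(w_1+\dots+w_{r_n})}\big]\Big)^{\lfloor n/r_n\rfloor}+o(1).
\]
By telescoping and stationarity,
\[
1-\E\big[e^{-(w_1+\dots+w_{r_n})}\big]=\sum_{j=0}^{r_n-1}e_{n,j},\qquad e_{n,j}=\E\big[(1-e^{-w_0})\,e^{-(w_1+\dots+w_j)}\big].
\]

For fixed $k$, the variable $\Pi_kR_k$ in \eqref{eq:iter} has a finite moment of order $\kappa$, by \eqref{eq:growth}. Hence $\P(|V_k-\Pi_kV_0|>\delta a_n)=o(1/n)$ for every $\delta>0$. By point 1 of Theorem \ref{thm:main}, given $V_0>x$, the vector $(V_0/x,\Pi_1,\dots,\Pi_j)$ converges in law to the product of a Pareto law of index $\kappa$ and the $\P^*$-law of $(\Pi_1,\dots,\Pi_j)$. Since $e^{-w}$ has countably many discontinuities, $ne_{n,j}\to I_j$ for each fixed $j$. Moreover, \eqref{eq:AC} gives
\[
\sup_{J\le j<r_n}n\,|e_{n,j}-e_{n,J}|\le C\big(e^{J\Lambda(\kappa/2)}+r_n/n\big),\qquad J\ge m .
\]
As $I_J\to I_\infty$, we obtain $(n/r_n)\sum_{j<r_n}e_{n,j}\to I_\infty$. This proves \eqref{eq:laplace}.

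For point 1, take $w=\infty\cdot\ind_{(x,\infty)}$. Then $I_\infty=\vartheta x^{-\kappa}$. The sequence $(\Pi_n)_{n\ge0}$ tends to $0$, so it attains its maximum for the last time at a finite index. By stationarity, $\P(\sup_{k\ge1}\Pi_k<1)>0$. Since $h_+\ge c$, we get $\vartheta>0$.

For point 2, take $w(v)=zv\ind_{\{v>\eta\}}$. By \eqref{eq:tail}, the omitted part of the normalized sum has mean $na_n^{-1}\E[V_0;V_0\le\eta a_n]\le C\eta^{1-\kappa}$. The series $\Sigma$ converges a.s. As $\eta\to0$, dominated convergence shows that $I_\infty$ tends to
\[
\int_0^\infty\E^*\big[e^{-zv\Sigma}-e^{-zv(1+\Sigma)}\big]\,\kappa v^{-\kappa-1}\,\dint v=\Gamma(1-\kappa)\,\E^*\big[(1+\Sigma)^{\kappa}-\Sigma^{\kappa}\big]\,z^{\kappa}.
\]
The continuity theorem for Laplace transforms completes the proof. \qed

\end{document}
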